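# Limit Cycles of Simultaneous Perturbation Policy Search with a Fixed Perturbation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Fonteneau and Prashanth search for a policy by feeding a batch policy evaluator to SPSA (Rademacher perturbations) or to the smoothed functional scheme SF (Gaussian perturbations). The perturbation size $\delta$ is fixed. We study what these first order schemes achieve when the evaluator is exact, the step-sizes decay polynomially, and the cost-to-go is strongly convex with a Lipschitz gradient.

With $N$ parameters and condition number $\kappa$, SPSA converges almost surely if $\kappa\le 1+2N^{-1/4}$. For every $\kappa$, its limit points lie within $\frac34(\kappa-1)\sqrt N\delta$ of the optimum. Both bounds are tight up to absolute constants. For $N\ge9$ and $\kappa\ge1+C_0N^{-1/4}$, we construct one cost function, smooth except at its interior minimizer, on which SPSA cycles for every sufficiently small $\delta$. From every starting point, its limit set is almost surely a circle of radius $c_0(\kappa-1)\sqrt N\delta$. SF converges on this function, and the asymptotic excess cost of SPSA is at least $c_0^2(\kappa-1)$ times that of SF.

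## 1 Introduction

This paper concerns policy search for discounted Markov decision processes in batch mode, where a system is known only through a fixed sample of transitions. Fonteneau and Prashanth (2014) estimate the cost-to-go $J(\theta)$ of a parameterized policy with the model-free Monte Carlo (MFMC) estimator of Fonteneau et al. (2010). They then update $\theta\in\mathbb R^N$ from the estimates at $\theta\pm\delta\Delta$, where $\delta$ is a constant and $\Delta$ is random. Their two first order algorithms, MCPG-SPSA and MCPG-SF, differ only in the law of $\Delta$.

They single out the bias of MFMC as the obstacle to a convergence proof. Assuming it negligible, they argue that both algorithms follow the gradient flow of $J$ and converge in the limit $\delta\to0$. One would like to improve this to convergence at the fixed $\delta$ that is actually used, with the same accuracy for both algorithms.

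We determine how far such an improvement can go when the evaluator has no bias and $J$ is strongly convex with a Lipschitz gradient and condition number $\kappa$.

**(i)** SPSA is guaranteed to converge when $\kappa-1\le2N^{-1/4}$. For $N\ge9$ it can cycle forever once $\kappa-1\ge C_0N^{-1/4}$. In high dimension it therefore fails on costs whose Hessian is uniformly close to the identity.

**(ii)** Above this threshold, the largest possible cycle has radius of order $(\kappa-1)\sqrt N\delta$. For large $\kappa$, its excess cost exceeds that of SF by a factor of order at least $\kappa$.

**(iii)** Any smooth dynamics on a ball of $\mathbb R^k$ occurs in the mean dynamics of SPSA, provided $N\ge3(k+1)$ and $(\kappa-1)N^{1/4}$ exceeds a constant depending on that dynamics.

The cycle in (i) survives approximately, with high probability, when exact values are replaced by MFMC estimates from a sufficiently dense batch.

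## 2 Related work

Our results touch on two topics: simultaneous perturbation methods, and worst-case examples in convex optimization.

SPSA is due to Spall (1992) and SF to Katkovnik and Kulchitsky (1972). For vanishing perturbations and smooth objectives, Sadegh and Spall (1998) show that symmetric Bernoulli perturbations are asymptotically optimal for SPSA. For fixed $\delta$, the general theorems place the limit points in a neighborhood of the stationary set (Bhatnagar et al., 2013; Tadić and Doucet, 2017; Ramaswamy and Bhatnagar, 2018). These are the closest earlier results. They treat the gradient error as a bounded disturbance, so they do not decide whether SPSA settles inside the neighborhood or whether its size is attained. We answer both questions for strongly convex costs.

SF is stochastic gradient descent on a Gaussian smoothing of $J$; see Nesterov and Spokoiny (2017). Our statement about SF is a standard consequence, included for comparison. Berahas et al. (2022) bound the bias of the Gaussian gradient estimate by a multiple of $\sqrt N\delta$. We use a Rademacher analogue.

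Lessard et al. (2016) exhibit a cycle of the heavy-ball method on a strongly convex function. That cycle involves momentum and a constant step-size, whereas ours belongs to the limiting differential equation. The scale $N^{1/4}$ is familiar from Talagrand's example of a Euclidean Lipschitz function on the discrete cube without dimension-free concentration (see Ledoux and Talagrand, 1991, Chapter 1). That example suggested our construction. We know of no earlier limit cycle for SPSA on a strongly convex function with a Lipschitz gradient.

## 3 The Setting

A policy $\mu^\theta$ has cost-to-go $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t c(x_t,\mu^\theta(x_t))$, where $\gamma\in(0,1)$. The goal is to minimize $J$ over a compact convex set $\Theta\subset\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm and $\Gamma$ for the Euclidean projection onto $\Theta$. We assume throughout:

**(A1)** $J$ belongs to the class $\mathcal C(m,L)$, where $0<m\le L$. That is, $J-\frac m2|\cdot|^2$ and $\frac L2|\cdot|^2-J$ are convex on $\mathbb R^N$.

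**(A2)** The step-sizes are $a(t)=a\,t^{-\nu}$ for $t\ge1$, with $a>0$ and $\nu\in(1/2,1]$.

Put $\kappa=L/m$, and let $\theta^*$ minimize $J$ over $\Theta$.

**Remark 1.** Each of our examples is a control problem. Take one state, a large ball $\mathcal U\subset\mathbb R^N$ of actions, the policy $\mu^\theta\equiv\theta$, and the deterministic cost $c(u)=J(u)/\max_{\mathcal U}J$. Our examples have $J\ge0$, so $c$ is Lipschitz with values in $[0,1]$. On $\mathcal U$ the cost-to-go is a constant multiple of $J$, and this constant can be absorbed into $a$. We take $\mathcal U$ large enough to contain every point evaluated by SPSA.

## 4 Algorithms

With an exact evaluator, both first order algorithms start from some $\theta(1)\in\Theta$ and iterate

$$
\theta(t+1)=\Gamma\big(\theta(t)-a(t)\,\hat g(\theta(t),\Delta(t))\big),
\qquad
\hat g(\theta,\Delta)=\frac{J(\theta+\delta\Delta)-J(\theta-\delta\Delta)}{2\delta}\,\Delta .
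\tag{1}
$$

The vectors $\Delta(t)$ are independent.

**SPSA.** $\Delta(t)$ is uniform on $\{-1,1\}^N$. Since $1/\Delta_i=\Delta_i$, (1) is the usual update.

**SF.** $\Delta(t)$ is a standard Gaussian vector.

The mean field and its ordinary differential equation (ODE) are

$$
g(\theta)=\mathbb E\,\hat g(\theta,\Delta)=\delta^{-1}\,\mathbb E[\Delta\,J(\theta+\delta\Delta)],
\qquad
\dot\theta=-g(\theta).
\tag{2}
$$

Under (A1), $g$ is continuously differentiable and globally Lipschitz. It depends linearly on $J$ and equals $\nabla J$ when $J$ is quadratic. The *limit set* of a run is the set of accumulation points of $(\theta(t))$.

## 5 Main Results

### 5.1 Guarantees for the two algorithms

**Theorem 1.** *Under (A1)–(A2), the following hold almost surely, for every $\delta>0$ and every starting point.*

**(i)** *SPSA satisfies $\limsup_t|\theta(t)-\theta^*|\le\frac34(\kappa-1)\sqrt N\,\delta$.*

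**(ii)** *If $\frac{\kappa-1}{\kappa+1}<N^{-1/4}$, and in particular if $\kappa\le1+2N^{-1/4}$, then SPSA converges to a deterministic point that does not depend on the start.*

**(iii)** *For every $\kappa$, SF converges to a point $\theta_\delta$ with $J(\theta_\delta)-J(\theta^*)\le\frac m2(\kappa-1)N\delta^2$.*

### 5.2 A matching example

A single construction shows that parts (i) and (ii) are both tight.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge9$ and $\kappa\ge1+C_0N^{-1/4}$, and put $\rho=c_0(\kappa-1)\sqrt N$. There is a function $J\in\mathcal C(1,\kappa)$, minimized at $0$ and $C^\infty$ elsewhere, for which the following holds.*

*Let $\delta>0$, and let $\Theta$ contain the ball of radius $(\kappa-1)\sqrt N\delta$ around $0$. Under (A2), from every starting point, the limit set of SPSA is almost surely a fixed circle of radius $\rho\delta$. Moreover, almost surely,*

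$$
\liminf_t|\theta(t)|\ge\rho\delta,
\qquad
\liminf_t J(\theta(t))-J(0)\ge\frac{c_0^2}{2}(\kappa-1)^2N\delta^2 .
$$

The function $J$ does not depend on $\delta$. So if $0$ is interior to $\Theta$, SPSA fails to converge for all small $\delta$, even when started at the optimum. By Theorem 1(iii), its asymptotic excess cost is at least $c_0^2(\kappa-1)$ times that of SF.

The circle shrinks with $\delta$, which agrees with the limiting statement of Fonteneau and Prashanth. Theorem 2 shows that the limit $\delta\to0$ cannot be dropped from that statement.

**Remark 2.** For any one value of $\delta$, the example can be made $C^\infty$ everywhere (Appendix C). An example that works for all small $\delta$ cannot be $C^2$. Indeed, if $J$ is $C^2$, then $Dg\to\nabla^2J$ uniformly on $\Theta$ as $\delta\to0$, and the proof of Theorem 1(ii) applies for small $\delta$.

### 5.3 Analysis of the ODE

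The cycle is one case of a general result. Invariance below refers to both directions of time.

**Theorem 3.** *Let $v$ be a $C^\infty$ vector field on $\mathbb R^k$ with $v(\zeta)=-\zeta$ outside a compact set. There are $c_0,C_0>0$, depending only on $k$ and $v$, with the following property. Let $N\ge3(k+1)$, $\kappa\ge1+C_0N^{-1/4}$ and $\rho=c_0(\kappa-1)\sqrt N$.*

*There exist a linear isometry $U:\mathbb R^k\to\mathbb R^N$, a number $A\in[1,3/2]$, and a function $J\in\mathcal C(1,\kappa)$, positively homogeneous of degree two and $C^\infty$ off $0$, such that for every $\delta>0$ the SPSA equation (2) satisfies:*

**(i)** *The subspace $U\mathbb R^k$ is invariant. In the coordinates $\theta=\rho\delta\,U\zeta$, the equation reads $\dot\zeta=A\,v(\zeta)$.*

**(ii)** *Every compact invariant set lies in $U\mathbb R^k$.*

Any smooth field on a closed ball extends to such a $v$. For instance, the mean dynamics of SPSA on a strongly convex cost can contain the Lorenz attractor.

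The construction exploits a dependence that Gaussian perturbations lack. The mean of a Gaussian block of coordinates is independent of the centered coordinates. For a nonconstant Rademacher block, the signs of the centered coordinates reveal the mean. A cost function can therefore detect the perturbation in one direction from the orthogonal directions, and make the algorithm see a false slope. Vertices whose normalized sums differ by a constant are at distance at least of order $N^{1/4}$, so second derivatives of order $N^{-1/4}$ suffice to tell them apart.

## 6 Extension to MFMC Estimates

**Corollary 4.** *Fix $J$, $\delta$, $\Theta$, the step-sizes and the starting point as in Theorem 2. For every $\varepsilon>0$ there is an $\eta>0$ with the following property. Run SPSA with any fixed function $\hat J$ satisfying $|\hat J-J|\le\eta$ on $\Theta+\delta[-1,1]^N$. Then, with probability at least $1-\varepsilon$, the limit set is within Hausdorff distance $\varepsilon$ of the circle of Theorem 2.*

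Consider the control problem of Remark 1, and let $L_c$ be the Lipschitz constant of its cost. MFMC builds $p$ artificial trajectories of length $T$, each time taking the nearest unused transition of the batch, and averages their discounted costs. Let $\alpha_{pT}$ be the largest distance from an action to its $pT$-th nearest neighbor in the batch. Every selected action is within $\alpha_{pT}$ of $\theta$. Hence the error of MFMC is at most

$$
\frac{L_c\,\alpha_{pT}+\gamma^T}{1-\gamma},
$$

uniformly in $\theta\in\mathcal U$. Corollary 4 thus applies to MCPG-SPSA itself, whenever $T$ is large enough and $\alpha_{pT}$ is small enough.

## 7 Conclusions

At a fixed perturbation size, an accurate evaluator and a strongly convex cost do not suffice for SPSA policy search to converge. Under (A1)–(A2) and for $N\ge9$, the threshold for guaranteed convergence is $\kappa-1\asymp N^{-1/4}$. Above it, the worst-case diameter of the limit set is of order $(\kappa-1)\sqrt N\delta$. SF converges for every $\kappa$ with the same number of evaluations.

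We have not optimized the constants. Our examples do not cover $2\le N\le8$, and we have not treated the second order algorithms.

# Appendix

## A Proof of Theorem 1

We begin with two lemmas.

**Lemma 5.** *Consider either algorithm. Suppose that $\bar\theta\in\Theta$, $\lambda>0$ and $r\ge0$ satisfy*

$$
\langle g(\theta),\theta-\bar\theta\rangle\ge\lambda|\theta-\bar\theta|\big(|\theta-\bar\theta|-r\big)\qquad\text{for all }\theta\in\Theta .
$$

*Then $\limsup_t|\theta(t)-\bar\theta|\le r$ almost surely.*

*Proof.* Let $V$ be the squared distance to the ball of radius $r$ around $\bar\theta$. Its gradient is 2-Lipschitz, and $\langle\nabla V,g\rangle\ge2\lambda V$ on $\Theta$. Also $V\circ\Gamma\le V$, because projection does not increase the distance to $\bar\theta$.

Since $\mathbb E|\hat g|^2$ is bounded on $\Theta$, the sequence $V_t=V(\theta(t))$ satisfies

$$
\mathbb E[V_{t+1}\mid\theta(1),\dots,\theta(t)]\le(1-2\lambda a(t))V_t+Ca(t)^2 .
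$$

So $V_t+C\sum_{s\ge t}a(s)^2$ is a nonnegative supermartingale, and $V_t$ converges. The same inequality gives $\sum_t a(t)\mathbb EV_t<\infty$. As $\sum_t a(t)=\infty$, the limit is $0$. ∎

**Lemma 6.** *Let $q:\{-1,1\}^N\to\mathbb R$ be 1-Lipschitz for the Euclidean distance, and let $\Delta$ be uniform. Then $|\mathbb E[\langle u,\Delta\rangle q(\Delta)]|\le N^{1/4}$ for every unit vector $u$.*

*Proof.* Let $d_H$ be the Hamming distance and $\lambda=N^{-1/4}$. We have

$$
|\Delta-\Delta'|=2\sqrt{d_H(\Delta,\Delta')}\le\lambda\, d_H(\Delta,\Delta')+1/\lambda .
$$

Hence $q_\lambda(\Delta)=\min_{\Delta'}\{q(\Delta')+\lambda d_H(\Delta,\Delta')\}$ satisfies $0\le q-q_\lambda\le1/\lambda$. Flipping one coordinate changes $q_\lambda$ by at most $\lambda$, so $|\mathbb E[\Delta_iq_\lambda]|\le\lambda/2$. Since $\langle u,\Delta\rangle$ is centered,

$$
|\mathbb E[\langle u,\Delta\rangle q]|\le\frac\lambda2\|u\|_1+\frac1{2\lambda}\mathbb E|\langle u,\Delta\rangle|
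\le\frac{\lambda\sqrt N}{2}+\frac1{2\lambda}=N^{1/4}. \qquad∎
$$

**Proof of Theorem 1.** Write $J=\frac{L+m}4|\theta|^2+\phi$. By (A1), $\nabla\phi$ is Lipschitz with constant $\ell=(L-m)/2$. We have

$$
g(\theta)=\tfrac{L+m}2\,\theta+g^\phi(\theta),\qquad g^\phi(\theta)=\delta^{-1}\mathbb E[\Delta\,\phi(\theta+\delta\Delta)] .
$$

**(i)** Fix all coordinates of $\Delta$ except the $i$-th. Let $q(\tau)$ be the value of $\partial_i\phi(\theta+\delta\Delta)$ when $\Delta_i$ is replaced by $\tau\in[-1,1]$. Averaging $\delta^{-1}\Delta_i\phi(\theta+\delta\Delta)$ over $\Delta_i=\pm1$ gives $\frac12\int_{-1}^1q$. Since $q$ is $\ell\delta$-Lipschitz,

$$
\Big|\frac{q(1)+q(-1)}2-\frac12\int_{-1}^1q\Big|=\Big|\frac12\int_{-1}^1\tau q'(\tau)\,d\tau\Big|\le\frac{\ell\delta}2 .
$$

Therefore $|g^\phi(\theta)-\mathbb E\nabla\phi(\theta+\delta\Delta)|\le\ell\delta\sqrt N/2$. Also $|\mathbb E\nabla\phi(\theta+\delta\Delta)-\nabla\phi(\theta)|\le\ell\delta\sqrt N$. Together these give

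$$
|g-\nabla J|\le\tfrac34(L-m)\sqrt N\delta .
$$

On $\Theta$ we have $\langle\nabla J(\theta),\theta-\theta^*\rangle\ge m|\theta-\theta^*|^2$. Apply Lemma 5 with $\bar\theta=\theta^*$, $\lambda=m$ and $r=\frac34(\kappa-1)\sqrt N\delta$.

**(ii)** For a unit vector $u$, the function $\Delta\mapsto\delta^{-1}\langle u,\nabla\phi(\theta+\delta\Delta)\rangle$ is $\ell$-Lipschitz. Lemma 6 gives

$$
\langle u,Dg(\theta)u\rangle\ge\lambda:=\frac{L+m}2-\frac{L-m}2N^{1/4}>0 .
$$

By Brouwer's theorem, $\theta\mapsto\Gamma(\theta-g(\theta))$ has a fixed point $\bar\theta\in\Theta$. It satisfies $\langle g(\bar\theta),\theta-\bar\theta\rangle\ge0$ on $\Theta$. Hence $\langle g(\theta),\theta-\bar\theta\rangle\ge\lambda|\theta-\bar\theta|^2$, and Lemma 5 applies with $r=0$.

**(iii)** Gaussian integration by parts gives $g=\nabla J_\delta$, where $J_\delta=\mathbb EJ(\cdot+\delta\Delta)$ is $m$-strongly convex. By Lemma 5, SF converges to the minimizer $\theta_\delta$ of $J_\delta$ over $\Theta$. The cost bound follows from $mN\delta^2/2\le J_\delta-J\le LN\delta^2/2$. ∎

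## B Proof of Theorem 3

Here $C$ denotes constants that depend only on $k$ and $v$. We choose $c_0$ small first, and then $C_0\ge1$ large. Put $\sigma=\kappa-1$. The hypothesis $\sigma\ge C_0N^{-1/4}$ gives

$$
\rho\min(\sigma,1)\ge c_0C_0 .
\tag{3}
$$

In particular, we may assume $\rho\ge1$.

### B.1 Construction

Let $n\ge3$ be the largest odd integer not exceeding $N/(k+1)$. Then $N\le2(k+1)n$, so

$$
\rho\,n^{-1/2}\le Cc_0\sigma .
\tag{4}
$$

Split the coordinates into blocks $B_1,\dots,B_k$ of size $n$ and a block $B_0$ of size $n_0\ge n$. For $1\le b\le k$, define

$$
z_b=\frac1{\sqrt n}\sum_{j\in B_b}\theta_j,\qquad
w_j=\theta_j-\frac{z_b}{\sqrt n}\quad(j\in B_b),\qquad
y=(\theta_j)_{j\in B_0}.
$$

The decomposition $\theta=(z,w,y)$ is orthogonal. Let $Uz=(z,0,0)$ and write $x=(z,w)$. We denote the $z$-component of $\Delta$ by $s$.

Fix two smooth functions:

- an odd function $\omega$, equal to $0$ on $[0,1/8]$ and to $\pi/2$ on $[1/4,\infty)$, with values in $[0,\pi/2]$ in between;
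- a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[1/2,\infty)$.

Set

$$
S_b(w)=\frac1{\sqrt n}\sum_{j\in B_b}\sin\omega(w_j),\qquad
Z_b(w)=\frac1{\sqrt n}\sum_{j\in B_b}\cos^2\omega(w_j),\qquad
Z_0(w)=\frac{|w|^2}{15kn}.
$$

Thus $S_b$ sums smoothed signs, and $Z_b$ measures how many of these signs are ambiguous. Next let

$$
\beta=\mathbb E\Big[s_1^2\prod_{b=1}^k\chi(s_b^2)\Big],\qquad
h(s)=\frac s\beta\prod_{b=1}^k\chi(s_b^2).
$$

Clearly $\beta\le1/2$. For every odd $n\ge3$ we have $\beta>0$, because all the $s_b^2$ equal $1/n$ with positive probability. By the central limit theorem, $\beta$ has a positive limit as $n\to\infty$. So $1/\beta\le C$. By symmetry,

$$
\mathbb E[s\,h(s)^{\mathsf T}]=I_k .
\tag{5}
$$

The field $F(\zeta)=-\zeta-v(\zeta)$ is smooth and compactly supported. Define

$$
\Psi(z,w)=\frac\rho\beta\,\chi(Z_0)\prod_{b=1}^k\chi(S_b^2+Z_b)\;\Big\langle S,\;F\Big(\frac{z-S}\rho\Big)\Big\rangle .
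$$

On the support of $\Psi$ we have $|z|\le C\rho$, $|w|\le C\sqrt n$ and $S_b^2+Z_b\le1/2$.

The block $B_0$ makes the example work at every scale $\delta$. Put

$$
R=\frac{|y|}{\sqrt{n_0}},\qquad \psi(\theta)=R^2\,\Psi(x/R),
$$

with $\psi=0$ when $y=0$. Since $\Psi$ has compact support, $\psi$ is smooth off the origin. It is positively homogeneous of degree two, and hence $C^1$ everywhere. Finally, let

$$
J(\theta)=\frac A2|z|^2+\frac K2\big(|w|^2+|y|^2\big)+A\psi(\theta),\qquad
A=1+\frac{\min(\sigma,1)}2,\quad K=1+\frac\sigma2 .
$$

### B.2 Curvature

**Lemma 7.** *For $c_0$ small enough and $C_0$ large enough, $J\in\mathcal C(1,\kappa)$. Moreover,*

$$
\Big|\frac{\partial\Psi}{\partial\theta_j}\Big|\le C\rho\,n^{-1/2}\quad(j\notin B_0),
\qquad
\Big|\frac{\partial\psi}{\partial(R^2)}\Big|\le C\rho\,n^{1/4}\quad(R>0).
\tag{6}
$$

*Proof.* Regard $S_b$, $Z_b$ and $Z_0$ as functions of $w\in\mathbb R^{kn}$. The derivatives of $\sin\omega$ and $\cos^2\omega$ are at most $C|\cos\omega|$ in absolute value. Hence

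$$
|\nabla S_b|^2+|\nabla Z_b|^2\le Cn^{-1/2}Z_b .
$$

All these functions have diagonal Hessians. So, on the support of $\Psi$, each $Y\in\{S_b,Z_b,Z_0\}$ satisfies

$$
\|\nabla Y\|_\infty\le Cn^{-1/2},\qquad|\nabla Y|\le Cn^{-1/4},\qquad\|\nabla^2Y\|\le Cn^{-1/2}.
\tag{7}
$$

We can write $\Psi=\rho\,G(z/\rho,S,Z)$, where $G$ and its first two derivatives are bounded by $C$ for $Z\ge0$. The chain rule gives

$$
\begin{aligned}
&|\Psi|\le C\rho, &&|\nabla_z\Psi|\le C, &&|\nabla_w\Psi|\le C\rho n^{-1/4},\\
&\|\nabla^2_{zz}\Psi\|\le C/\rho,\quad &&\|\nabla^2_{zw}\Psi\|\le Cn^{-1/4},\quad &&\|\nabla^2_{ww}\Psi\|\le C\rho n^{-1/2}.
\end{aligned}
\tag{8}
$$

The first bound in (6) follows from (7), because $|\partial z/\partial\theta_j|=n^{-1/2}$ and $\|\partial w/\partial\theta_j\|_1\le2$.

Now regard $\psi$ as a function of $(x,R)$. At $R=1$, the bounds (8), $|z|\le C\rho$ and $|w|\le C\sqrt n$ give

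$$
\begin{aligned}
|\partial_R\psi|&=|2\Psi-\langle x,\nabla\Psi\rangle|\le C\rho n^{1/4},\\
|\partial_R^2\psi|&=|2\Psi-2\langle x,\nabla\Psi\rangle+\langle x,\nabla^2\Psi\,x\rangle|\le C\rho n^{1/2}.
\end{aligned}
$$

The first line proves the second bound in (6), since $\partial\psi/\partial(R^2)$ is homogeneous of degree zero. From $\partial_R\nabla_x\psi=\nabla\Psi-\nabla^2\Psi\,x$ we also get

$$
|\partial_R\nabla_z\psi|\le Cn^{1/4},\qquad|\partial_R\nabla_w\psi|\le C\rho .
$$

At $R=1$ we have $|\nabla_yR|\le n^{-1/2}$ and $\|\nabla_y^2R\|\le1/n$. Writing $q=(w,y)$, we conclude that

$$
\|\nabla^2_{zz}\psi\|\le C/\rho,\qquad\|\nabla^2_{zq}\psi\|\le Cn^{-1/4},\qquad\|\nabla^2_{qq}\psi\|\le C\rho n^{-1/2}.
$$

By homogeneity these bounds hold whenever $y\neq0$. They hold at the other nonzero points too, since $\psi$ vanishes near them. The middle bound is the geometric mean of the other two. Hence, for every direction $u=(u_z,u_q)$,

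$$
A\,|\langle u,\nabla^2\psi\,u\rangle|\le C\big(\rho^{-1}|u_z|^2+\rho n^{-1/2}|u_q|^2\big)
\le\frac{\min(\sigma,1)}2|u_z|^2+\frac\sigma2|u_q|^2 .
$$

The last step uses (4) with $c_0$ small, and then (3) with $C_0$ large. Thus $I\preceq\nabla^2J\preceq\kappa I$ off the origin. As $J$ is $C^1$, it belongs to $\mathcal C(1,\kappa)$. ∎

### B.3 The mean field

**Lemma 8.** *If $y=0$ and $\|w\|_\infty\le1/8$, then for every $\Delta\in\{-1,1\}^N$,*

$$
\psi(\theta+\Delta)=\rho\,\langle h(s),F(z/\rho)\rangle .
$$

*Proof.* At $\theta+\Delta$ we have $R=1$, the $z$-component is $z+s$, and the $w$-component is

$$
w'_j=w_j+\Delta_j-s_b/\sqrt n\qquad(j\in B_b).
$$

Since $|w'_j|\le17/8<\sqrt5$, we have $\chi(Z_0)=1$.

Suppose first that $|s_b|\le\sqrt n/2$ for all $b$. Then $\Delta_jw'_j\ge3/8$ for all $j\notin B_0$. So $S=s$ and $Z_1=\dots=Z_k=0$, and the identity follows.

Otherwise, by symmetry, suppose that $s_b>\sqrt n/2$ for some $b$. Then $s_b^2>3/4$, so $h(s)=0$. Consider $j\in B_b$.

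- If $\Delta_j=-1$, then $w'_j\le-1/4$, so $\sin\omega(w'_j)=-1$.
- If $\Delta_j=1$, then $w'_j\ge-1/8$, so $\sin\omega(w'_j)\in[0,1]$.

In both cases $\sin\omega(w'_j)+\cos^2\omega(w'_j)\ge\Delta_j$. Summing gives $S_b+Z_b\ge s_b>\sqrt3/2$. Therefore

$$
S_b^2+Z_b\ge S_b+Z_b-\tfrac14>\tfrac12 ,
$$

and the left side of the identity vanishes too. ∎

**Proof of Theorem 3.** By homogeneity, the substitution $\theta\mapsto\theta/\delta$ reduces the problem to $\delta=1$.

The conditional mean $\mathbb E[\Delta\mid s]$ has components $(s,0,0)$. So Lemma 8 and (5) give

$$
g(z,w,0)=\big(Az+A\rho F(z/\rho),\,Kw,\,0\big)=\big(-A\rho\,v(z/\rho),\,Kw,\,0\big)
\quad\text{if }\|w\|_\infty\le\tfrac18 .
\tag{9}
$$

Taking $w=0$ proves (i).

For (ii), let $\theta$ be arbitrary and $i\in B_0$. Flipping $\Delta_i$ changes the value of $R^2$ at $\theta+\Delta$ by $4|y_i|/n_0$ and leaves $x$ unchanged. By (6), (4) and $\sigma\le2K$, for $c_0$ small,

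$$
|g_i(\theta)-Ky_i|\le C\rho n^{-3/4}|y_i|\le K|y_i|/2 .
\tag{10}
$$

Thus $|y|$ decays at rate at least $K/2$ along every solution of (2). A solution that is bounded on the whole time axis must have $y\equiv0$.

When $y=0$, we have $R=1$ at $\theta+\Delta$. The first bound in (6) then gives $|\mathbb E[\Delta_j\psi(\theta+\Delta)]|\le C\rho n^{-1/2}$ for $j\notin B_0$. Subtracting block means at most doubles this bound. So, for $c_0$ small,

$$
|\dot w_j+Kw_j|\le K/16 .
$$

A solution bounded on the whole time axis therefore has $\|w\|_\infty\le1/16$ at all times. By (9) it satisfies $\dot w=-Kw$, so $w\equiv0$. ∎

## C Proof of Theorem 2

We use two known results about recursions of the form

$$
\theta(t+1)=\theta(t)-a(t)\big(g(\theta(t))+e(t)\big),
\tag{11}
$$

where $g$ is Lipschitz and the step-sizes satisfy (A2).

**Fact 1** (Benaïm, 1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). *Suppose a bounded sequence satisfies (11) for large $t$, and $\sum_ta(t)e(t)$ converges. Then its limit set is compact, connected, invariant and internally chain transitive for $\dot\theta=-g(\theta)$.*

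*Further, let $\Lambda$ be a compact invariant set of a flow. Suppose a continuous function takes finitely many values on $\Lambda$ and decreases strictly along every orbit outside $\Lambda$. Then every internally chain transitive set lies in $\Lambda$.*

**Fact 2** (Pemantle, 1990, Theorem 1). *Let $g(\theta^\circ)=0$, let $g$ be $C^2$ near $\theta^\circ$, and let $-Dg(\theta^\circ)$ have an eigenvalue with positive real part. Let $e(t)$ be martingale differences. Suppose that, whenever $\theta(t)$ is near $\theta^\circ$, they are uniformly bounded and satisfy $\mathbb E[\langle u,e(t)\rangle^+\mid\text{past}]\ge b$ for all unit vectors $u$ and a fixed $b>0$. Then $\mathbb P(\theta(t)\to\theta^\circ)=0$.*

**Choice of the field.** Take $k=2$, $\zeta^\circ=(2,0)$ and $\xi=\zeta-\zeta^\circ$. Let

$$
v(\zeta)=(1-|\xi|^2)\,\xi+(-\xi_2,\xi_1)\quad\text{for }|\xi|\le3,
\qquad
v(\zeta)=-\zeta\quad\text{for }|\xi|\ge4,
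$$

with a smooth convex combination of the two formulas in between. For $|\xi|\ge3$ we have $\langle-\zeta,\xi\rangle\le-|\xi|(|\xi|-2)<0$. So $\langle v,\xi\rangle$ has the sign of $1-|\xi|^2$ whenever $\xi\ne0$.

Let $J$ be the function of Appendix B for this $v$. It is strongly convex and homogeneous of degree two, so its minimizer is $0$. By homogeneity we again take $\delta=1$. Put

$$
\theta^\circ=\rho\,U\zeta^\circ,\qquad O=\{\rho\,U\zeta:|\xi|=1\}.
$$

**The limit set is $O$ or $\{\theta^\circ\}$.** By Theorem 1(i), the iterates eventually stay a positive distance from the boundary of $\Theta$. Since $\hat g$ is bounded on $\Theta$ and $a(t)\to0$, the projection is eventually inactive. So (11) holds for large $t$, with $e(t)=\hat g(\theta(t),\Delta(t))-g(\theta(t))$. These are bounded martingale differences, and $\sum_ta(t)e(t)$ converges almost surely.

By Fact 1 and Theorem 3(ii), the limit set lies in $U\mathbb R^2$. On this plane, $(|\xi|^2-1)^2$ takes two values on $O\cup\{\theta^\circ\}$ and decreases strictly along all other orbits. So the limit set is a connected invariant subset of $O\cup\{\theta^\circ\}$. As $O$ is a single periodic orbit, the limit set equals $O$ or $\{\theta^\circ\}$.

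**The point $\theta^\circ$ is avoided.** The field $g$ is smooth near $\theta^\circ$, because no point $\theta^\circ+\Delta$ is the origin. By (9), $g(\theta^\circ)=0$ and $A(1\pm\mathrm i)$ are eigenvalues of $-Dg(\theta^\circ)$. By (9) and (10), the other eigenvalues are negative.

Since $F(\zeta^\circ)=-\zeta^\circ$ and $h$ is odd, Lemma 8 gives

$$
\hat g(\theta^\circ,\Delta)=2A\rho\,\big(s_1-h_1(s)\big)\,\Delta .
$$

At vertices with $|s_1|=|s_2|=n^{-1/2}$, we have $s_1-h_1(s)=s_1(1-1/\beta)\ne0$. These vertices span $\mathbb R^N$, because for each $j$ two of them differ only in coordinate $j$.

So, for every unit vector $u$, the variable $\langle u,\hat g(\theta^\circ,\Delta)\rangle$ is centered and not identically zero. Its positive part has positive mean. By compactness and continuity, the noise condition of Fact 2 holds near $\theta^\circ$.

Apply Fact 2 to the unprojected recursion started from $\theta(t_0)$ at time $t_0$, for each $t_0$. Almost every run eventually coincides with one of these countably many recursions. Hence $\mathbb P(\theta(t)\to\theta^\circ)=0$.

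The limit set is therefore $O$ almost surely. Every point of $O$ has norm at least $\rho$, and $J(\theta)-J(0)\ge|\theta|^2/2$. This gives the two remaining inequalities. ∎

For the $C^\infty$ example of Remark 2, replace $\psi(\theta)$ by $\delta^2\Psi(x/\delta)$. The curvature bounds then follow from (8) alone, and (10) becomes $g_i=Ky_i$. The minimizer is still $0$, because $\Psi$ vanishes near $0$. The rest of the proof is unchanged.

## D Proof of Corollary 4

Take $\delta=1$ and $\eta\le1$. By Theorems 1(i) and 2, $O$ lies in the interior of $\Theta$. We may assume that its closed $\varepsilon$-neighborhood does too.

Since $g$ is Lipschitz, (9) shows that near $O$ the ODE satisfies

$$
\dot w=-Kw+E_1,\qquad\frac{d}{dt}|\xi|^2=2A|\xi|^2(1-|\xi|^2)+E_2,
$$

where $\xi=z/\rho-\zeta^\circ$ and $|E_1|,|E_2|$ are at most a constant times $|y|$. By (10), $|y|$ decays exponentially. Hence $O$ is an exponentially stable periodic orbit. We can therefore choose $r\in(0,\varepsilon)$ and $\tau>0$ such that every solution starting within $r$ of $O$:

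- stays within $\varepsilon/2$ of $O$;
- passes within $\varepsilon/2$ of every point of $O$ by time $\tau$;
- is within $r/2$ of $O$ from time $\tau$ on.

The coordinates of $\Delta$ are orthonormal random variables. By Bessel's inequality, the mean field of $\hat J$ is within $\eta$ of $g$ on $\Theta$. Its martingale noise $e(t)$ is bounded uniformly over all admissible $\hat J$.

Suppose that all partial sums of $\sum_{t\ge t_0}a(t)e(t)$ have norm at most $\eta'$. Cut the times after $t_0$ into windows whose step-sizes sum to between $\tau$ and $\tau+1$. Consider a window that starts within $r$ of $O$. Until the projection acts, Gronwall's inequality keeps the linearly interpolated iterates within

$$
C_\tau\big(\eta+\eta'+a(t_0)\big)
$$

of the ODE solution with the same initial point. Here $C_\tau$ does not depend on $\hat J$ or on the window. If this quantity is at most $r/2$, the projection never acts and the next window also starts within $r$ of $O$. By induction, if $\theta(t_0)$ is within $r$ of $O$, the limit set is within Hausdorff distance $\varepsilon$ of $O$.

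Set $\eta'=\min\{1,r/(6C_\tau)\}$. Choose $t_0$ so that $a(t_0)\le\eta'$ and each of the following events has probability at least $1-\varepsilon/2$:

- the partial sums above are bounded by $\eta'$ (by Doob's inequality, uniformly in $\hat J$);
- the recursion with the exact $J$ is within $r/2$ of $O$ at time $t_0$ (by Theorem 2).

Drive both recursions with the same perturbations. The exact update is Lipschitz on $\Theta$, and using $\hat J$ changes step $t$ by at most $a(t)\sqrt N\eta$. So for $\eta\le\eta'$ small enough, the two iterates differ by at most $r/2$ at time $t_0$. The conclusion holds on the intersection of the two events. ∎

## References

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics* 22, 2022.

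S. Bhatnagar, H. L. Prasad and L. A. Prashanth. *Stochastic Recursive Algorithms for Optimization: Simultaneous Perturbation Methods*. Springer, 2013.

R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

R. Fonteneau and L. A. Prashanth. Simultaneous perturbation algorithms for batch off-policy search. arXiv:1403.4514, 2014.

V. Ya. Katkovnik and O. Yu. Kulchitsky. Convergence of a class of random search algorithms. *Automation and Remote Control*, 1972.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26, 2016.

Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics* 17, 2017.

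R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

A. Ramaswamy and S. Bhatnagar. Analysis of gradient descent methods with nondiminishing bounded errors. *IEEE Transactions on Automatic Control* 63, 2018.

P. Sadegh and J. C. Spall. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 43, 1998.

J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37, 1992.

V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability* 27, 2017.
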